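\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\net}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\Cp}{\mathrm{Cap}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\ein}{\mathrm{in}}
\newcommand{\eout}{\mathrm{out}}

\title{The capacity of communicating the sum of sources is not reversible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider directed acyclic networks in which every terminal requires the sum
of independent sources over a finite abelian group. Reversing all edges of such
a {\it sum-network}, and exchanging its sources and terminals, is known to
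preserve the linear coding capacity. We show that it does not preserve the
capacity, and we find the largest factor by which the capacity can change. For
every $m\geq 2$ and $\epsilon>0$, there is a sum-network with $m$ sources whose
capacity is at most $1/m+\epsilon$ times its min-cut, while the capacity of its
reverse equals the min-cut. The number of terminals and the min-cut depend on
$m$ and $\epsilon$, and the same network works for every non-trivial finite
abelian group. The factor $m$ is the best possible. We also show that a
multiple-unicast network can have arbitrarily small capacity while its reverse
has capacity one.
\end{abstract}

\section{Introduction}

Network coding achieves the min-cut bound when one source is multicast to a set
of terminals \cite{ahlswede}, and linear codes are enough for this
\cite{li,koetter}. For other demands, few general principles are available. One
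of them is {\it reversal}. If the edges of a multiple-unicast network are turned
around, and sources and terminals exchange their roles, then transposing the
coding matrices turns a linear solution into a linear solution of the new
network \cite{dualcode,riis}.

In this paper, we study reversal for {\it sum-networks}, in which each of $n$
terminals requires the sum of $m$ sources. Connectivity alone guarantees rate
one if $\min\{m,n\}\leq 2$, but not if $m=n=3$ \cite{ramamoorthy}. Rai, Dey and
Shenvi \cite{rds} began the study of the capacity of these networks. They placed
it between $\mbox{min-cut}/\min\{m,n\}$ and the min-cut, and asked how tight
their lower bounds are. The solvable networks with $m=n=3$ were characterized in
\cite{shenvi}. Tripathy and Ramamoorthy \cite{tripathy} showed that the capacity
can be an arbitrarily small fraction of the min-cut when $m$ and $n$ grow.

The bounds of \cite{rds} are symmetric in $m$ and $n$. The reason is that a
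sum-network and its reverse have the same {\it linear} coding capacity
\cite{raidey}, so that a result for few sources yields a result for few
terminals. It is natural to ask whether this symmetry belongs to the problem or
only to linear codes. Dougherty and Zeger \cite{dz} found a solvable
multiple-unicast network whose reverse is not solvable, and Rai and Dey
\cite{raidey} carried this over to sum-networks. These results do not separate
the capacities, since an unsolvable network may still have capacity one
\cite{dfz}. To our knowledge, it has remained open whether the capacity is
reversible, for either class of networks.

We answer this question in the negative. For multiple-unicast networks, the
ratio of the two capacities is unbounded. For sum-networks, the bounds of
\cite{rds} limit the ratio to $\min\{m,n\}$, and we show that it comes
arbitrarily close to this limit for every value of $\min\{m,n\}$. Thus a
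sum-network may permit essentially nothing better than time-sharing, while its
reverse achieves the min-cut.

The proof starts from Kaced's theorem \cite{kaced} that the dual of an almost
entropic polymatroid need not be almost entropic. Csirmaz \cite{csirmaz} used
this theorem to separate an almost perfect secret sharing problem from its dual.
We build a network whose solutions give the dual of a polymatroid, while the
polymatroid itself gives solutions of the reverse network. Testing a polymatroid
by a network is an idea of Chan and Grant \cite{changrant}, and our way of
checking a sum by unicast demands is related to a construction in \cite{raidey}.
We then widen the gap by a product of networks which commutes with reversal.
Products were used to widen other gaps in \cite{bkl,bgs}, and our analysis
replaces noisy links by noiseless ones in the spirit of \cite{kem}. The final
step, which brings the number of sources down to $m$, uses the known device of
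removing correlations by conditioning on a few random variables
\cite{montanari,rt}.

Section \ref{sec:model} gives the model and the published facts that we use. The
results are stated and proved in Section \ref{sec:capacity}. Section
\ref{sec:disc} summarizes them and lists what remains open.

\section{System model and definitions}
\label{sec:model}

A network is a finite directed acyclic multigraph with unit capacity edges.
Sources have no incoming edges and terminals have no outgoing edges. We write
$In(v)$ for the set of edges entering $v$, and $[K]=\{1,\ldots,K\}$. The
alphabet is a finite abelian group $G$ with $|G|\geq 2$.

In a $(k,l)$ code, each source holds a message in $G^k$ and each edge carries a
vector in $G^l$. The vector on an edge with tail $v$ is an arbitrary function of
the message of $v$ if $v$ is a source, and of the vectors on $In(v)$ otherwise.
The code is a {\it solution} if every terminal recovers its demand for all
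values of the messages. The {\it capacity} $\Cp(\net)$ is the supremum of $k/l$
over all solutions. The {\it reverse} $\net^r$ is obtained by reversing all
edges and exchanging sources and terminals.

In a {\it sum-network}, every terminal demands $Z=X_1+\cdots+X_m$, where $X_i$
is the message of source $s_i$. The {\it min-cut} $h$ of the network is the
smallest min-cut of a source-terminal pair. It is the same for $\net$ and
$\net^r$.

In a {\it multiple-unicast network} with $K$ sessions, terminal $d\in[K]$
demands the message of source $d$. We require that source $d$ has exactly one
outgoing edge $\ein_d$, and terminal $d$ has exactly one incoming edge
$\eout_d$. So the capacity is at most $1$. It does not depend on the alphabet
\cite{cannons}. By repeating a code and padding, capacity $1$ means that for
every $\gamma>0$ and all large $b$ there is a $(b,\lfloor(1+\gamma)b\rfloor)$
solution.

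A function $g$ on the subsets of a finite set $Q$ is {\it almost entropic} if it
is a limit of joint entropy functions of finitely valued random variables
indexed by $Q$. We use the usual notation $g(A|B)$ and $I(A;B|C)$ for such
functions. We say that $B$ {\it determines} $A$ if $g(A|B)=0$, and that sets are
{\it independent} if $g$ is additive on them. All Shannon inequalities hold for
$g$. The {\it dual} of $g$ is
\[
g^\perp(A)=\sum_{i\in A}g(i)+g(Q\setminus A)-g(Q).
\]
We use the following facts.

\begin{enumerate}
\item[(F1)] The almost entropic functions form a closed convex cone with
non-empty interior. They are closed under restriction, grouping of elements, and
conditioning (see \cite{mc}).
\item[(F2)] If $g$ is almost entropic, $o\in Q$ and $0\leq t\leq g(o)$, then $g$
has an almost entropic extension by a new element $w$ such that
\[
g(A\cup w)=\min\{g(A)+t,\ g(A\cup o)\}
\]
for all $A\subseteq Q$ (\cite[Theorem 2]{matus}; see \cite[Section 2.4]{mc}).
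\item[(F3)] If $g$ is almost entropic and $\delta>0$, then there are a finite
group $\fG$, subgroups $\fG_i$ for $i\in Q$, and $\lambda>0$ such that
$|\lambda^{-1}\log_2[\fG:\fG_A]-g(A)|\leq\delta$ for all $A$. Here
$\fG_A=\bigcap_{i\in A}\fG_i$ \cite{chanyeung}.
\item[(F4)] There is an almost entropic function whose dual is not almost
entropic \cite{kaced} (see also \cite{csirmaz}).
\end{enumerate}

The {\it total correlation} of $Y_1,\ldots,Y_r$ given $D$ is
\begin{align*}
\TC(Y_1,\ldots,Y_r|D)&=\sum_i H(Y_i|D)-H(Y_1,\ldots,Y_r|D)\\
&=\sum_i I(Y_i;Y_{<i}|D),
\end{align*}
and similarly for an almost entropic function. It does not increase when
variables are deleted or grouped, or when each is replaced by a function of
itself and $D$. Moreover,
\begin{equation}
\TC(Y_2,\ldots,Y_r|Y_1,D)\leq \TC(Y_1,\ldots,Y_r|D). \label{eq:tc}
\end{equation}

\section{Capacity of a network and its reverse}
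\label{sec:capacity}

\subsection{The largest possible gap}

We first recall the bounds of \cite{rds}, with a proof that covers every group.

\begin{proposition}
\label{prop:bounds}
A sum-network with $m$ sources, $n$ terminals and min-cut $h$ satisfies
\[
h/\min\{m,n\}\leq \Cp(\net)\leq h.
\]
\end{proposition}
\begin{proof}
The upper bound follows by fixing all messages but one. For the lower bound,
give each source $h$ inputs and each terminal $h$ outputs. The determinant of
each of the $mn$ transfer matrices is a non-zero polynomial in the coding
coefficients \cite{koetter}. So, for large $l$ and each prime $p$ dividing
$|G|$, some code over $F_{p^l}$ makes all of them invertible. Write its
coefficients as $l\times l$ matrices over $F_p$, and lift these to integer
matrices by the Chinese remainder theorem. Every transfer matrix then has
determinant prime to $|G|$, and so is an automorphism of $G^{hl}$.

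In one time slot we can now send one message to all terminals. We can instead
send the sum to one terminal, if each source first applies the inverse of its
transfer matrix to that terminal. Time-sharing gives the rates $h/m$ and $h/n$.
\end{proof}

Hence reversal changes the capacity by a factor of at most $\min\{m,n\}$. Our
main result is that this factor cannot be lowered.

\begin{theorem}
\label{th:main}
For every $m\geq2$ and $\epsilon>0$, there are an integer $h\geq1$ and a
sum-network $\net$ with $m$ sources, at least $m$ terminals and min-cut $h$ such
that, over every finite abelian group $G$ with $|G|\geq2$,
\[
\Cp(\net)\leq\Big(\frac1m+\epsilon\Big)h
\quad\mbox{and}\quad \Cp(\net^r)=h .
\]
\end{theorem}

The proof occupies the rest of this section. It uses multiple-unicast networks
whose inputs are only approximately independent, so we need a bound on their
capacity which tolerates this.

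Let $\Gamma$ be a multiple-unicast network with $K$ sessions. Let $\cP(\Gamma)$
be the set of almost entropic functions $g$ on its edges such that $g(e)\leq1$
for all $e$, and every edge $e$ other than $\ein_1,\ldots,\ein_K$ is determined
by $In(tail(e))$. This set is compact. Put
\[
\phi(g)=\frac1K\sum_{d=1}^K I(\ein_d;\eout_d).
\]
We call $g\in\cP(\Gamma)$ {\it admissible} if $\ein_1,\ldots,\ein_K$ are
independent. Let $\omega(\Gamma)$ be the maximum of $\phi$ over the admissible
functions.

\begin{lemma}
\label{lem:robust}
We have $\Cp(\Gamma)\leq\omega(\Gamma)$. Moreover, for every $\delta>0$ there is
a $\Lambda$ such that all $g\in\cP(\Gamma)$ satisfy
\[
\phi(g)\leq\omega(\Gamma)+\delta+\Lambda\,\TC(\ein_1,\ldots,\ein_K).
\]
\end{lemma}
\begin{proof}
Apply a $(k,l)$ solution to independent uniform messages, and divide the
entropies of the edges by $l\log|G|$. The result is admissible. Each of $\ein_d$
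and $\eout_d$ determines message $d$, so $\phi\geq k/l$.

The set of $g\in\cP(\Gamma)$ with $\phi(g)\geq\omega(\Gamma)+\delta$ is compact
and contains no admissible function. So the total correlation is at least some
$c>0$ on this set. Since $\phi\leq1$, we can take $\Lambda=1/c$.
\end{proof}

\subsection{A multiple-unicast network with irreversible capacity}

The set of functions whose dual is not almost entropic is open. By (F1) and
(F4), it contains a rational interior point of the almost entropic cone. After
scaling, we obtain an integer-valued almost entropic $\rho$ on a set $Q$ such
that $\rho^\perp$ is not almost entropic, and $\rho(\alpha)\geq1$ for
$\alpha\neq\emptyset$. Put $q=\rho(Q)+1$. Below, $\alpha$ and $\beta$ range over
the non-empty subsets of $Q$.

We build a network $\Gamma_1$ from {\it bundles}. An inner bundle of width $w$
consists of $w$ parallel edges, with a tail and a head of their own. An input
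bundle has $w$ sources in place of the tail, one for each edge. An output bundle
has $w$ terminals in place of the head. A bundle {\it feeds} another if $q$
parallel edges go from the head of the first to the tail of the second.

The input bundles are $x_\alpha$, of width $q$, and $u_{\alpha,i}$ for
$i\in\alpha$, of width $\rho(i)$. The other bundles are listed in Table
\ref{table:bundles}. The output bundles are $\hat x_\alpha$ and
$\hat u_{\alpha,i}$. Their terminals demand the messages of the corresponding
sources of $x_\alpha$ and $u_{\alpha,i}$. Each message is demanded exactly once,
so $\Gamma_1$ is a multiple-unicast network.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline\hline
Bundle & Width & Fed by \\\hline\hline
$V_i$ & $\rho(i)$ & $x_\alpha,\ u_{\alpha,i}$ for all $\alpha\ni i$\\\hline
$W_\alpha$ & $\rho(\alpha)$ & $u_{\alpha,i}$ for all $i\in\alpha$\\\hline
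$W'_\alpha$ & $q-\rho(\alpha)$ & $x_\alpha$\\\hline
$Y$ & $q$ & all $V_i,\ W_\alpha,\ W'_\alpha$\\\hline
$\hat x_\alpha$ & $q$ & $Y$; $x_\beta$ for all $\beta\neq\alpha$\\\hline
$\hat u_{\alpha,i}$ & $\rho(i)$ & $V_i$; $x_\beta$ for all $\beta\ni i$;\\
 & & $u_{\beta,i}$ for all $\beta\ni i$, $\beta\neq\alpha$\\\hline\hline
\end{tabular}
\caption{The network $\Gamma_1$}
\label{table:bundles}
\end{center}
\end{table}

\begin{theorem}
\label{th:base}
We have $\omega(\Gamma_1)<1$ and $\Cp(\Gamma_1^r)=1$.
\end{theorem}
\begin{proof}
Suppose that $g$ is admissible and $\phi(g)=1$. Then $g(\ein_d)=1$ and $\eout_d$
determines $\ein_d$, for all $d$. We show that $\rho^\perp$ is almost entropic,
which is a contradiction.

Write $x,u,V,W,W'$ for the collections of all bundles with the given letter. Let
$u_\alpha=(u_{\alpha,i})_{i\in\alpha}$ and $V_\alpha=(V_i)_{i\in\alpha}$. Let
$x_{-\alpha}$ and $u_{-\alpha}$ denote $x$ without $x_\alpha$ and $u$ without
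$u_\alpha$. The demands imply that $(Y,x_{-\alpha})$ determines $x_\alpha$, and
that $(V_\alpha,x,u_{-\alpha})$ determines $u_\alpha$. In particular,
\[
q=I(x_\alpha;Y|x_{-\alpha})\leq g(Y)-g(Y|x)\leq q-g(Y|x),
\]
so $x$ determines $Y$. Put $D=(Y,W,W')$ and $\bar\alpha=Q\setminus\alpha$.

The pair $(x,u_{-\alpha})$ determines $V_{\bar\alpha}$, $Y$, $W'$, and all
$W_\beta$ with $\beta\neq\alpha$. Therefore
\begin{align}
g(V_\alpha|V_{\bar\alpha},D)&\geq g(V_\alpha|x,u_{-\alpha},W_\alpha)\nonumber\\
&\geq g(u_\alpha|x,u_{-\alpha},W_\alpha)\nonumber\\
&\geq\sum_{i\in\alpha}\rho(i)-\rho(\alpha). \label{eq:lower}
\end{align}
The pair $(x_{-\alpha},u)$ determines $V_{\bar\alpha}$, $W$, and all $W'_\beta$
with $\beta\neq\alpha$. Therefore
\begin{align*}
g(Y|V_{\bar\alpha},W,W')&\geq g(Y|x_{-\alpha},u,W'_\alpha)\\
&\geq g(x_\alpha|x_{-\alpha},u,W'_\alpha)\geq\rho(\alpha).
\end{align*}
Since $(V,W,W')$ determines $Y$, this gives
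\begin{align*}
g(V_\alpha|V_{\bar\alpha},D)
&=g(V_\alpha|V_{\bar\alpha},W,W')-g(Y|V_{\bar\alpha},W,W')\\
&\leq\sum_{i\in\alpha}\rho(i)-\rho(\alpha).
\end{align*}
So equality holds in (\ref{eq:lower}). The almost entropic function
$\psi(A)=g(V_A|D)$ thus satisfies
\[
\psi(Q)-\psi(\bar\alpha)=\sum_{i\in\alpha}\rho(i)-\rho(\alpha)
\]
for all $\alpha$. Taking $\alpha=Q$ gives the value of $\psi(Q)$, and
substituting it back gives $\psi=\rho^\perp$. Hence $\omega(\Gamma_1)<1$.

Now we construct binary codes for $\Gamma_1^r$. Fix $\gamma>0$ and
$0<\delta<\gamma/3$, and apply (F3) to $\rho$. For large $b$, put
$t=\lceil b/\lambda\rceil$ and
\[
\Omega=(\fG/\fG_Q)^t\times\{0,1\}^{\lceil(1+\delta)b\rceil}.
\]
Then $|\Omega|\geq2^{qb}$, so we may regard $\{0,1\}^{qb}$ as a subset of
$\Omega$. Let $\xi_i\colon\Omega\rightarrow(\fG/\fG_i)^t$ be the natural map,
and let $\xi_\alpha=(\xi_i)_{i\in\alpha}$. The map $\xi_\alpha$ takes at most
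$2^{(\rho(\alpha)+\delta)b+O(1)}$ values, and each of its fibres has at most
$2^{(q-\rho(\alpha)+3\delta)b+O(1)}$ elements.

In $\Gamma_1^r$ the messages, of $b$ bits each, enter on the bundles
$\hat x_\alpha$ and $\hat u_{\alpha,i}$, and all feeding relations are reversed.
Using bitwise addition, with padding by zeros where needed, we let the bundles
carry the following.
\begin{itemize}
\item $Y$ carries $X=\sum_\alpha\hat x_\alpha$.
\item $V_i$ carries the index of $\xi_i(X)$ plus
$\sum_{\alpha\ni i}\hat u_{\alpha,i}$.
\item $W_\alpha$ carries the index of $\xi_\alpha(X)$.
\item $W'_\alpha$ carries the index of $X$ in its fibre under $\xi_\alpha$.
\end{itemize}
All widths lie between $1$ and $q$. So, for large $b$, these values fit into
$\lfloor(1+\gamma)b\rfloor$ bits per edge, and each bundle can pass its whole
content to the bundles that it feeds.

The bundle $u_{\alpha,i}$ is now fed by $V_i$, $W_\alpha$, and the
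$\hat u_{\beta,i}$ with $\beta\neq\alpha$. It finds $\xi_i(X)$ from $W_\alpha$,
and then $\hat u_{\alpha,i}$ from $V_i$. The bundle $x_\alpha$ is fed by
$W'_\alpha$, by the $\hat x_\beta$ with $\beta\neq\alpha$, and by $V_i$ and all
$\hat u_{\beta,i}$ for $i\in\alpha$. It finds $\xi_\alpha(X)$, then $X$, and
then $\hat x_\alpha$. As $\gamma$ is arbitrary, $\Cp(\Gamma_1^r)=1$.
\end{proof}

\subsection{The case of arbitrarily many unicast sessions}

Let $\Gamma$ and $\Gamma'$ be multiple-unicast networks with $K$ and $K'$
sessions. Number the edges of $\Gamma$ as $e_1,\ldots,e_M$, so that $i<j$
whenever $head(e_i)=tail(e_j)$. A {\it $j$-line} is a set of $K'$ points of
$[K']^M$ which differ only in coordinate $j$.

The product $\Gamma\circ\Gamma'$ has a copy $\Gamma_z$ of the nodes of $\Gamma$
for each $z\in[K']^M$, and a copy of $\Gamma'$ for each $j$ and each $j$-line.
The edge $e_j$ of $\Gamma_z$ is replaced by session $z_j$ of the copy of
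$\Gamma'$ on the $j$-line through $z$. That is, the source and the terminal of
this session are identified with the tail and the head of $e_j$ in $\Gamma_z$.
The sessions of the product are the sessions of all the $\Gamma_z$.

A path meets the copies of $\Gamma'$ in increasing order of $j$, so the product
is acyclic. Up to renumbering of the coordinates,
\begin{equation}
(\Gamma\circ\Gamma')^r=\Gamma^r\circ(\Gamma')^r. \label{eq:reverse}
\end{equation}

\begin{lemma}
\label{lem:product}
If $\Gamma$ and $\Gamma'$ have capacity $1$, then so does $\Gamma\circ\Gamma'$.
In all cases,
\[
\omega(\Gamma\circ\Gamma')\leq\omega(\Gamma)\,\omega(\Gamma').
\]
\end{lemma}
\begin{proof}
For the first claim, run a $(b,b')$ solution of $\Gamma$ in every $\Gamma_z$,
and carry its edge vectors by a $(b',b'')$ solution of $\Gamma'$. Both $b'/b$
and $b''/b'$ can be made arbitrarily close to $1$.

For the second claim, let $g$ be admissible for the product. Let $A_{z,j}$ and
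$O_{z,j}$ be the first and the last edge of the session which replaces $e_j$ in
$\Gamma_z$. Let $\sigma_z=(\sigma_{z,1},\ldots,\sigma_{z,K})$ be the edges
leaving the sources of $\Gamma_z$. All the $\sigma_{z,d}$ are independent. By
induction on $j$,
\begin{itemize}
\item $A_{z,j}$ is determined by the $\sigma_y$ for which $y$ agrees with $z$ in
all coordinates $\geq j$;
\item $O_{z,j}$ is determined by the $\sigma_y$ for which $y$ agrees with $z$ in
all coordinates $>j$.
\end{itemize}
Indeed, $A_{z,j}$ either belongs to $\sigma_z$ or is determined by some
$O_{z,i}$ with $i<j$. Also, $O_{z,j}$ is determined by the $A_{y,j}$ with $y$ on
the $j$-line through $z$.

It follows that the $K'$ inputs of each copy of $\Gamma'$ are independent. The
restriction of $g$ to that copy is therefore admissible. Averaging over the
$j$-lines gives, for each $j$,
\begin{equation}
\mbox{avg}_z\ I(A_{z,j};O_{z,j})\leq\omega(\Gamma'). \label{eq:inner}
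\end{equation}

Now fix $z$, and omit it from $A_{z,j}$ and $O_{z,j}$. Let $N_j$ consist of the
$\sigma_y$ for which the last coordinate where $y$ differs from $z$ is $j$. Put
$T_j=(\sigma_z,N_1,\ldots,N_{j-1})$. Then $T_j$ determines $A_j$ and all $O_i$
with $i<j$. The set $N_j$ is independent of $T_j$, and $(A_j,N_j)$ determines
$O_j$. Hence
\begin{equation}
g(O_j|T_j)=g(O_j|A_j). \label{eq:markov}
\end{equation}

Use (F2) to add elements $w_1,\ldots,w_M$ in turn, where $w_j$ is obtained from
$o=O_j$ and $t=g(O_j|A_j)$. The formula in (F2) shows that $O_j$ determines
$w_j$, that $(A_j,w_j)$ determines $O_j$, and that
\[
g(O_j|w_j)=I(A_j;O_j).
\]
Together with (\ref{eq:markov}), it also shows that $w_j$ is independent of
$T_j$. Since $T_j$ determines $\sigma_z$ and $w_1,\ldots,w_{j-1}$, the tuple
$w=(w_1,\ldots,w_M)$ is independent of $\sigma_z$.

Define an almost entropic function on the edges of $\Gamma$ by
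\[
g_z(F)=g\big((O_j)_{e_j\in F}\,\big|\,w\big).
\]
Given $w$, each $O_j$ is determined by $A_j$. So under $g_z$ the edges $\ein_d$
are independent, and every other edge is determined by the edges entering its
tail. Moreover, $g_z(e_j)\leq I(A_j;O_j)$.

Suppose that $\ein_d=e_i$ and $\eout_d=e_j$. Given $w$, the edge $O_j$ is
determined by $O_i$ and the $\sigma_{z,d'}$ with $d'\neq d$. The latter are
independent of $(\sigma_{z,d},O_i)$ given $w$. Hence
\begin{equation}
I(\sigma_{z,d};O_j)\leq I(\sigma_{z,d};O_j|w)\leq I(O_i;O_j|w).
\label{eq:outer}
\end{equation}

Finally, let $\bar g$ be the average of the $g_z$. By (\ref{eq:outer}), we have
$\phi(g)\leq\phi(\bar g)$. By (F1) and (\ref{eq:inner}), $\bar g$ is
$\omega(\Gamma')$ times an admissible function for $\Gamma$. So
$\phi(\bar g)\leq\omega(\Gamma)\,\omega(\Gamma')$.
\end{proof}

\begin{theorem}
\label{th:unicast}
For every $\delta>0$ there is a multiple-unicast network $\Gamma$ with
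\[
\Cp(\Gamma)\leq\omega(\Gamma)\leq\delta\quad\mbox{and}\quad\Cp(\Gamma^r)=1.
\]
\end{theorem}
\begin{proof}
Put $\Gamma_{t+1}=\Gamma_1\circ\Gamma_t$. By Theorem \ref{th:base}, Lemma
\ref{lem:product} and (\ref{eq:reverse}), we have $\Cp(\Gamma_t^r)=1$ for all
$t$, and $\omega(\Gamma_t)\leq\omega(\Gamma_1)^t\rightarrow0$. Lemma
\ref{lem:robust} gives the bound on the capacity.
\end{proof}

\subsection{The case of sum-networks with $m\geq2$ sources}

Fix $m\geq2$ and $\epsilon>0$, and put $\delta=\epsilon/(8m)$. Take $\Gamma$
from Theorem \ref{th:unicast}, and let $K$ be its number of sessions. Take
$\Lambda$ from Lemma \ref{lem:robust} for the same $\delta$. Choose an integer
$L\geq4/\epsilon$, and put $r=LmK$. Next choose an integer $S$, and then a
multiple $h\geq2$ of $L$, so that with $\eta=mr^2/S$,
\begin{equation}
(m\Lambda+3)\eta\leq\frac\epsilon4,\qquad
\frac{2mS+1}{h}\leq\frac\epsilon4. \label{eq:parameters}
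\end{equation}
Put $J=h/L$ and $N=h^3$. The elements of $[N]$ are called {\it colors}. A
{\it port} is a pair $p=(\tau,d)\in[N]^K\times[K]$, and its color is $\tau_d$.
The network $\net$ has four layers.

\begin{enumerate}
\item For each $i\in[m]$ and each color $a$, an edge $U_{i,a}$ goes from the
source $s_i$ to a node $u_{i,a}$.
\item For each $i\in[m]$ and $\tau\in[N]^K$, there is a copy $\Gamma_{i,\tau}$
of $\Gamma$. An edge goes from $u_{i,\tau_d}$ to the node which is source $d$ of
this copy. For $p=(\tau,d)$, we call the edge $\eout_d$ of this copy $O_{i,p}$,
and its head $v_{i,p}$.
\item For each tuple $(p_1,\ldots,p_m)$ of ports of one color $a$, there is a
{\it mixing edge} of color $a$, with a tail and a head of its own. Its tail
receives an edge from each $v_{i,p_i}$.
\item For each set of $h$ mixing edges of distinct colors, there is a terminal.
It receives one edge from the head of each of them.
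\end{enumerate}

The only sources of $\net$ are $s_1,\ldots,s_m$, and its terminals are those of
the last layer. There are at least $m$ terminals. In $\net^r$ the copies of
$\Gamma$ can serve as separate wires, and this gives the following.

\begin{lemma}
\label{lem:achieve}
The min-cut of $\net$ is $h$, and $\Cp(\net^r)=h$ over every $G$.
\end{lemma}
\begin{proof}
For large $b$ there are integer $hb\times b$ matrices $M_1,\ldots,M_N$, any $h$
of which, placed side by side, form an automorphism of $G^{hb}$. To see this,
take a prime $p$ dividing $|G|$ and distinct
$\theta_1,\ldots,\theta_N\in F_{p^b}$. Let $M_a$ modulo $p$ be the matrix of the
map $y\mapsto(y,\theta_ay,\ldots,\theta_a^{h-1}y)$. Any $h$ of these maps form
an invertible Vandermonde system. Combine the primes by the Chinese remainder
theorem.

A source of $\net^r$ is attached to mixing edges of distinct colors
$a_1,\ldots,a_h$. It writes its message in $G^{hb}$ as $\sum_cM_{a_c}y_c$ with
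$y_c\in G^b$, and sends the share $y_c$ to the mixing edge of color $a_c$. A
mixing edge carries the sum of the shares that it receives, and passes it to its
$m$ nodes $v_{i,p_i}$. Each $v_{i,p}$ adds what it receives. The result crosses
the reversed copy of $\Gamma$ by a $(b,\lfloor(1+\gamma)b\rfloor)$ solution of
$\Gamma^r$, and is forwarded to $u_{i,a}$, where $a$ is the color of $p$. This
node again adds what it receives.

Each share of color $a$ reaches $u_{i,a}$ exactly once. So $U_{i,a}$ carries the
sum $y^{(a)}$ of all shares of color $a$. Then $s_i$ computes
$\sum_aM_ay^{(a)}$, which is the sum of all messages. The rate is at least
$h/(1+\gamma)$, for any $\gamma>0$. A terminal of $\net$ has only $h$ incoming
edges, so Proposition \ref{prop:bounds} gives both claims.
\end{proof}

For the converse, fix a $(k,l)$ solution of $\net$, and let the messages be
independent and uniform. We identify an edge with the vector that it carries,
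and measure entropy in units of $l\log|G|$. Thus every edge has entropy at most
$1$, and $H(X_i)=R$, where $R=k/l\leq h$. We may assume that a node with a
single incoming edge forwards its vector unchanged. Then the edge $\ein_d$ of
$\Gamma_{i,\tau}$ carries $U_{i,\tau_d}$. Put
$\bar U_a=(U_{1,a},\ldots,U_{m,a})$.

We will choose edges at random. Entropies are always computed for a fixed
choice, and $\mathbb{E}$ denotes the average over the choices. For a random
variable $D$, let
\[
\Delta(D)=\Ex\TC(\bar U_{a_1},\ldots,\bar U_{a_r}|D),
\]
where $a_1,\ldots,a_r$ are independent uniform colors.

The next lemma is the conditioning argument of \cite{montanari,rt}. Choose $s$
uniformly from $\{0,\ldots,S-1\}$, choose independent uniform colors
$c_1,\ldots,c_s$, and put $\Pi=(\bar U_{c_1},\ldots,\bar U_{c_s})$. These
choices are independent of all others below. Note that $H(\Pi)\leq mS$.

\begin{lemma}
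\label{lem:pin}
For every fixed $D$, we have $\Ex\Delta(D,\Pi)\leq\eta$.
\end{lemma}
\begin{proof}
Let $f(s)=\Ex H(\bar U_a|D,\bar U_{c_1},\ldots,\bar U_{c_s})$, with all colors
independent and uniform. This sequence is non-increasing and lies in $[0,m]$.
For a given $s$, the chain rule shows that the average of $\Delta(D,\Pi)$ is
\[
\sum_{i=0}^{r-1}\big(f(s)-f(s+i)\big)\leq r\big(f(s)-f(s+r)\big).
\]
The sum of the right side over $0\leq s<S$ is at most $mr^2$.
\end{proof}

A {\it random port of color $a$} is obtained by choosing $d$ uniformly, setting
$\tau_d=a$, and choosing the other $K-1$ entries of $\tau$ independently and
uniformly. We call these entries its {\it auxiliary colors}. A {\it random
mixing edge} is obtained from a uniform color $a$ and $m$ independent random
ports of color $a$. It is a function of the variables $\bar U_c$, where $c$ runs
through $a$ and the auxiliary colors. These are at most $mK$ independent uniform
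colors.

We first show that a mixing edge says little about the source edges of its own
color.

\begin{lemma}
\label{lem:edge}
For every fixed $D$, a random mixing edge $P$ and its color $a$ satisfy
\[
\Ex I(P;\bar U_a|D)\leq2m\delta+(m\Lambda+1)\Delta(D).
\]
\end{lemma}
\begin{proof}
Let $O_i=O_{i,p_i}$, and let $A_i$ be the tuple of the $\bar U_c$ for the
auxiliary colors $c$ of $p_i$. Then $O_i$ is a function of $(U_{i,a},A_i)$, and
$P$ is a function of $(O_1,\ldots,O_m)$. With all terms conditioned on $D$,
\begin{align*}
I(P;\bar U_a)&\leq\sum_i\big[H(O_i)-H(O_i|\bar U_a,O_{<i})\big]\\
&\leq\sum_iI(O_i;\bar U_a,A_{<i})\\
&\leq\sum_i\big[I(O_i;U_{i,a})+I(A_i;\bar U_a,A_{<i})\big]\\
&=\sum_iI(O_i;U_{i,a})+\TC(\bar U_a,A_1,\ldots,A_m).
\end{align*}
The last term has average at most $\Delta(D)$.

Each $p_i=(\tau,d)$ is uniform on $[N]^K\times[K]$. For fixed $\tau$, the
entropies of the edges of $\Gamma_{i,\tau}$ given $D$ form an element of
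$\cP(\Gamma)$. Applying Lemma \ref{lem:robust} and averaging over $\tau$ gives
\[
\Ex I(O_i;U_{i,a}|D)\leq2\delta+\Lambda\Delta(D).
\]
Summing over $i$ proves the lemma.
\end{proof}

Next we compare two ways of choosing $L$ mixing edges. A {\it free block} $B$
consists of $L$ independent random mixing edges. For a {\it $j$-block} $B'$,
choose one uniform color $a$ and one random port $p_j$ of color $a$. All $L$
edges of $B'$ use $p_j$ as their $j$-th port. Their other ports are independent
random ports of color $a$. Thus each edge of $B'$ is a random mixing edge, but
$B'$ depends on $X_j$ only through the single edge $O_{j,p_j}$.

\begin{lemma}
\label{lem:block}
For every fixed $D$,
\begin{equation}
\Ex H(B'|D)\leq\Ex H(B|D)+\Delta(D). \label{eq:blocka}
\end{equation}
If $D$ determines $X_j$, then also
\begin{align}
\Ex H(B|D)\leq{}&\Ex H(B'|D)+2m\delta L\nonumber\\
&+(m\Lambda+2)L\,\Delta(D). \label{eq:blockb}
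\end{align}
\end{lemma}
\begin{proof}
Let $\mu=L\,\Ex H(P|D)$ for a random mixing edge $P$. By subadditivity, both
$\Ex H(B|D)$ and $\Ex H(B'|D)$ are at most $\mu$. The edges of $B$ are functions
of separate groups of variables $\bar U_c$, with at most $r$ independent colors
in all. So their total correlation given $D$ has average at most $\Delta(D)$.
Thus $\Ex H(B|D)\geq\mu-\Delta(D)$, which gives (\ref{eq:blocka}).

Let $B'=(P_1,\ldots,P_L)$, and suppose that $D$ determines $X_j$. Given
$(\bar U_a,D)$, each $P_\nu$ is a function of the $\bar U_c$ for the auxiliary
colors of its own ports other than $p_j$. By (\ref{eq:tc}),
\[
\Ex\TC(P_1,\ldots,P_L|\bar U_a,D)\leq\Delta(D).
\]
Consequently,
\begin{align*}
\Ex H(B'|D)&\geq\Ex H(B'|\bar U_a,D)\\
&\geq L\,\Ex H(P|\bar U_a,D)-\Delta(D)\\
&=\mu-L\,\Ex I(P;\bar U_a|D)-\Delta(D).
\end{align*}
Lemma \ref{lem:edge} now gives (\ref{eq:blockb}).
\end{proof}

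We can now show that the edges entering a random terminal must carry, up to a
small error, as much information as all $m$ messages together.

\medskip
\noindent{\it Proof of Theorem \ref{th:main}:}
By Lemma \ref{lem:achieve}, it remains to bound $R$. Let $C$ consist of $J$
independent free blocks, that is, of $h$ independent random mixing edges. Put
\[
F_j=\Ex H(C|X_{>j}),\qquad 0\leq j\leq m.
\]
Then $F_0=0$ and $F_m\leq h$. Fix $j\in[m]$, and let $C'$ consist of $J$
independent $j$-blocks.

Change $C$ into $C'$ one block at a time. At each step, apply
(\ref{eq:blocka}) with $D$ consisting of $Z$, $X_{>j}$, $\Pi$ and the other
$J-1$ blocks. The choices which define $D$ are independent of the block being
changed, and $\Ex\Delta(D)\leq\eta$ by Lemma \ref{lem:pin}. Adding up the steps,
and then removing $\Pi$ from the conditioning at a cost of $mS$, we obtain
\begin{equation}
\Ex H(C|Z,X_{>j})\geq\Ex H(C'|Z,X_{>j})-J\eta-mS. \label{eq:step1}
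\end{equation}
The same argument, with (\ref{eq:blockb}) and with $X_{\geq j}$ in place of
$(Z,X_{>j})$, gives
\begin{align}
\Ex H(C'|X_{\geq j})\geq{}&F_{j-1}-2m\delta h\nonumber\\
&-(m\Lambda+2)\eta h-mS. \label{eq:step2}
\end{align}

To connect these two bounds, let $T$ be the tuple of the $J$ shared edges
$O_{j,p_j}$ of $C'$. It is a function of $X_j$, and $H(T)\leq J$. Also, $C'$ is
a function of $(X_{<j},T,X_{>j})$. Hence
\begin{align*}
H(C'|Z,X_{>j})&\geq H(C'|T,X_{>j})-I(C';Z|T,X_{>j})\\
&\geq H(C'|X_{\geq j})-I(X_{<j},T;Z|X_{>j}).
\end{align*}
The sum $Z$ is independent of $(X_{<j},X_{>j})$. So the last mutual information
is at most $H(T)$, and
\begin{equation}
H(C'|Z,X_{>j})\geq H(C'|X_{\geq j})-J. \label{eq:step3}
\end{equation}

With probability at least $1-h^2/N=1-1/h$, the edges of $C$ have distinct
colors. They then feed a terminal, and so determine $Z$. Since
$H(Z|X_{>j})=R\leq h$, it follows that
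\begin{equation}
\Ex I(C;Z|X_{>j})\geq R-1. \label{eq:step4}
\end{equation}

The left sides of (\ref{eq:step1}) and (\ref{eq:step4}) add up to $F_j$.
Combining (\ref{eq:step1})--(\ref{eq:step4}), and using $J\leq h$, we get
\begin{align*}
F_j-F_{j-1}\geq R&-2m\delta h-J\\
&-(m\Lambda+3)\eta h-(2mS+1).
\end{align*}
By the choice of $\delta$ and $L$ and by (\ref{eq:parameters}), each of the four
subtracted terms is at most $\epsilon h/4$. Summing over $j$ gives
$h\geq m(R-\epsilon h)$, that is, $R\leq(1/m+\epsilon)h$.
\hfill\rule{1.3ex}{1.3ex}
\medskip

Theorem \ref{th:main} also shows how much is lost by working with linear codes,
for which reversal is valid.

\begin{corollary}
For every $n\geq2$ and $\epsilon>0$, there is a sum-network with $n$ terminals
and some min-cut $h\geq1$ which, over every finite field, has capacity $h$ and
linear coding capacity at most $(1/n+\epsilon)h$.
\end{corollary}
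\begin{proof}
Take $\net^r$, where $\net$ is given by Theorem \ref{th:main} with $m=n$. Its
linear coding capacity equals that of $\net$ \cite{raidey}, which is at most
$\Cp(\net)$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Table \ref{table:ratio} lists the supremum of the ratio between the larger and
the smaller of the capacities of a network and its reverse, over networks of
positive capacity. For sum-networks, the two elementary bounds of Proposition
\ref{prop:bounds} already say all that can be said about this ratio in terms of
$\min\{m,n\}$. In particular, the coefficient $1/\min\{m,n\}$ in the lower bound
cannot be increased. For $\min\{m,n\}=2$, its tightness was asked about in
\cite{rds}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline\hline
 & Linear codes & All codes\\\hline\hline
Sum-networks, $\min\{m,n\}=1$ & $1$ & $1$\\\hline
Sum-networks, $\min\{m,n\}\geq2$ & $1$ & $\min\{m,n\}$\\\hline
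Multiple-unicast networks & $1$ & $\infty$\\\hline\hline
\end{tabular}
\caption{The largest effect of reversal on the capacity}
\label{table:ratio}
\end{center}
\end{table}

Our networks have a very large min-cut and very many terminals. We have not
determined the largest ratio when the min-cut, or both $m$ and $n$, are fixed.
Also, in Theorem \ref{th:main} the orientation with few sources is the one with
the smaller capacity. We do not know whether the full factor $\min\{m,n\}$ can
occur when the orientation with few terminals has the smaller capacity.

\end{document}
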